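# Collaboration between Layers Obeys a Square-Root Law: A Sharp Analysis of Adversarial Robustness at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The *implicit bias* of gradient descent favours networks $f$ whose outputs are large relative to $M$, the product of the Frobenius norms of the layers. The usual robustness guarantee drawn from this is the radius $|f(x)|/M$. It allows for the worst case, in which each layer passes on all the amplification of the previous one. We prove that layers cannot behave this way on typical inputs. Suppose the input distribution is $\tau$-*diffuse*, as is any data set with added Gaussian noise of standard deviation $1/\tau$. Then, for every ReLU network and with probability at least $1-\epsilon$ over the input, the nearest adversarial example is at distance at least
$$\sqrt{\epsilon\,|f(x)|/(\tau M)}.$$
The inequality holds for arbitrary weights, depth, width and dimension, and its constant is optimal. It yields a sharp bound of order $\sqrt M$ on the Dirichlet energy of the predicted probability. It also shows that standard training with normalized margin $\gamma$ gives test robustness at radius of order $\sqrt{\gamma/\tau}$. For maximum-margin networks this order can be exact, even when far more robust networks exist. The law fails for every Schatten norm of index above two, including the operator norm.

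## 1 Introduction

Neural networks can fit their training data in many ways, and the *implicit bias* of the optimizer decides among them. For homogeneous networks, gradient flow drives up a smoothed version of the normalized margin $\gamma=\min_i y_if(x_i)/M$, where $M=\prod_l\|W_l\|_F$ [14, 15]. A large normalized margin implies generalization at any width [11].

Its meaning for *adversarial robustness* is less clear. Multiplying the Lipschitz constants of the layers guarantees a robust radius of order $\gamma$ [26, 27]. For two-layer networks on nearly orthogonal or clustered data, the implicit bias selects solutions that are much less robust than necessary [9, 28]. Neither result says how much robustness the margin provides in a general deep network.

Wang, Min and Ruan [29] approached this question through *collaboration between layers*: does a later layer damp the perturbations that an earlier one amplifies? Their *co-correlation* compares the Dirichlet energy of a composition with the sensitivities of its parts. They bounded its growth during the early training of two-layer networks and concluded that layers fail to collaborate. Their link between energy and adversarial risk uses a linear approximation without a remainder, and they leave the effect of depth to future work.

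This paper determines the amount of collaboration that is always present. The product $M$ bounds the curvature of a network as well as its slope. A function that is steep on many inputs but takes moderate values must bend often, and $M$ has to pay for the bends. Our contributions are as follows.

1. We prove the square-root law, with its optimal constant (Theorem 4.1). It also holds for any number of classes, with $2M$ in place of $M$.
2. We deduce a sharp bound on the Dirichlet energy (Theorem 4.3). We also expand the adversarial risk to first order, with a two-sided remainder that does not depend on the size of the network (Theorem 4.5).
3. We show that standard training guarantees a robust radius of order $\sqrt{\gamma/\tau}$, and that the guarantee improves along gradient flow (Theorem 5.2).
4. We give tasks on which every near-maximum-margin network has a radius of exactly this order (Theorem 6.1). We also show that the Frobenius norm is the threshold for the law (Proposition 6.2).

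## 2 Related Works

### 2.1 Implicit Bias of Gradient Descent

Ji and Telgarsky [13] prove that gradient descent aligns the layers of deep linear networks. For homogeneous networks, Lyu and Li [15] prove monotonicity of the smoothed margin, and Ji and Telgarsky [14] prove convergence in direction. Vardi et al. [28] and Frei et al. [9] derive non-robustness from the limiting KKT conditions at depth two. Min and Vidal [17] study activations that restore robustness on clustered data. Smorodinsky et al. [25] show that convergence to the optimal robustness margin can be very slow. These results on robustness concern shallow networks and particular data models.

### 2.2 Theoretical Investigation of Adversarial Robustness

The closest general guarantee is the Lipschitz–margin bound [26, 27]. Curvature certificates [24] require smooth activations. Randomized smoothing [5] certifies a modified classifier, and robust generalization bounds [30] start from a small adversarial training loss. Our guarantee concerns the unmodified network and uses only clean training margins.

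Local linearity was proposed as an explanation of adversarial examples in [12], and it motivates gradient-based measures of vulnerability [7, 23, 29]. It has been proved for random networks [2, 3] and for certain two-layer networks on low-dimensional data [16]. Patel and Montúfar [20] relate the density of kinks, averaged over random biases, to gradient norms and weight norms. Their bounds depend on the size of the network. To our knowledge, no earlier result gives a square-root radius, or a size-independent Taylor remainder, for arbitrary deep ReLU networks.

Our proofs use several existing ideas.

- Zhang et al. [31] write a ReLU network as a difference $u-v$ of convex functions and locate its decision boundary among the kinks of $\max(u,v)$.
- Path norms come from [19]. The link between weight norm and curvature for univariate shallow networks is in [21].
- Touching a graph with paraboloids is the Alexandrov–Bakelman–Pucci method [4, 22].
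- Bounds on a mean Laplacian by the width of a set of gradients appear in [1, 8].
- The passage from curvature to a square root resembles Glaeser's inequality [10].

The new steps are a control of $u$ and $v$ that loses nothing with depth, and a dimension-free estimate of the set on which paraboloids touch.

## 3 Preliminary

### 3.1 General Setting

Let $(x,y)\sim P$ on $\mathbb R^d\times\{\pm1\}$, with input marginal $P_x$. Vector norms are Euclidean. We use the logistic loss $\ell(t)=\log(1+e^{-t})$ and write $\mathrm{sig}(t)=1/(1+e^{-t})$.

**Assumption 3.1.** $P_x$ is *$\tau$-diffuse*: there is an integrable $p\ge0$ such that $P_x(A)\le\int_Ap$ for all Borel sets $A$, and
$$\int|p(x+\delta)-p(x)|\,dx\le\tau\|\delta\|\qquad\text{for all }\delta\in\mathbb R^d.\tag{1}$$

Condition (1) concerns one shift applied to all inputs, whereas an adversary chooses a shift for each input. Nothing is assumed about the labels. The following examples involve no dependence on $d$.

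- Let $x=x_0+sg$, with $x_0$ arbitrary and $g$ an independent standard Gaussian vector. Then $\tau=\sqrt{2/\pi}/s$ works, because convolution contracts $L^1$.
- A smooth positive density with Fisher information matrix at most $\tau^2I$ satisfies (1), by Cauchy–Schwarz.
- Conditioning on an event of probability $1/A$ multiplies $\tau$ by at most $A$. Bounded supports and gaps between the classes are therefore allowed.

### 3.2 Neural Networks and Adversarial Risk

We consider networks of arbitrary widths,
$$f(x)=W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L,\qquad M=\prod_{l=1}^L\|W_l\|_F>0.\tag{2}$$
The activation $\sigma$ is a finite composition of nondecreasing 1-Lipschitz functions, each convex or concave. This includes ReLU, leaky ReLU and softplus. It also includes tanh, which can be applied first on the negative half-line and then on the positive one.

**Definition 3.2 (Robust Radius and Adversarial Risk).** The *robust radius* $r_f(x)$ is the distance from $x$ to $\{f=0\}$. We set
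$$R(f)=\mathbb E\,\ell(yf(x)),\qquad R^{rob}(f,r)=\mathbb E\sup_{\|\delta\|\le r}\ell(yf(x+\delta)),$$
$$\mathrm{Err}(f,r)=P\big(yf(x+\delta)\le0\text{ for some }\|\delta\|\le r\big).$$

Since $f$ is $M$-Lipschitz, we always have $r_f(x)\ge|f(x)|/M$.

### 3.3 Dirichlet Energy

**Definition 3.3.** As in [7, 29], the *Dirichlet energy* of $h$ is $\mathfrak S(h)=(\mathbb E\|\nabla h(x)\|^2)^{1/2}$. The *Frobenius co-correlation* of a network is
$$\varrho_F=\mathfrak S(f)/M\in[0,1].$$

For a two-layer linear model, the co-correlation of [29] is the same ratio with operator norms in the denominator. The two agree when the layers have rank one.

## 4 Measure Adversarial Risk by a Square Root

Throughout this section, Assumption 3.1 holds and $f$ is any network of the form (2).

**Theorem 4.1 (Square-Root Law).** *Let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$ over $x\sim P_x$,*
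$$r_f(x)\ \ge\ r_\epsilon(x):=\sqrt{\frac{\epsilon\,|f(x)|}{\tau M}}.\tag{3}$$
*On the same event, if $f(x)\ne0$, then every $\delta$ with $\|\delta\|\le r_\epsilon(x)$ satisfies*
$$\operatorname{sign}(f(x))\,f(x+\delta)\ \ge\ |f(x)|-\sqrt{\frac{\tau M|f(x)|}{\epsilon}}\;\|\delta\|.\tag{4}$$
*For a network with $L\ge2$ and any number of outputs, (3) holds with $2M$ in place of $M$. In that case $|f(x)|$ denotes the gap between the two largest logits, and $r_f(x)$ the distance to a point where this gap vanishes.*

The proof is in Appendix A. Taking $\epsilon=\tau Mr^2/\gamma$ gives, for all $\gamma,r>0$,
$$P\big(|f(x)|>\gamma,\ r_f(x)\le r\big)\le\frac{\tau Mr^2}{\gamma}.\tag{5}$$

Bound (3) exceeds $|f(x)|/M$ exactly when $0<|f(x)|/M<\epsilon/\tau$. For logits of order one, (4) says that the adversary's gain is governed by $\prod_l\|W_l\|_F^{1/2}$.

*Remark 4.2 (Optimality and scope).* Let $x$ be uniform on $[-1,1]$, so that $\tau=1$. Let $f(x)=\mathrm{ReLU}(\cdots\mathrm{ReLU}(x+1)\cdots)-1$, so that $M=1$. Then (3) fails exactly when $0<|x|<\epsilon$, which has probability $\epsilon$. The constant is therefore optimal for every $\epsilon$ and every depth.

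The proof also allows $M$ to be replaced by the smaller path norm $|W_L|\cdots|W_2|\,\omega$. Here absolute values are entrywise and $\omega$ lists the row norms of $W_1$.

### 4.1 Measure Collaboration between Layers

Multiplying layer sensitivities gives $\mathfrak S(\mathrm{sig}\circ f)\le M/4$. The true growth is at most of order $\sqrt M$.

**Theorem 4.3 (Dirichlet Energy).** *For every $\chi\in C^1(\mathbb R)$,*
$$\mathfrak S(\chi\circ f)^2\le\frac{\tau M}{2}\int_{\mathbb R}\chi'(t)^2\,dt.$$
*In particular, $\mathfrak S(\mathrm{sig}\circ f)\le\sqrt{\tau M/12}$. If $|f(x)|\le b$ almost surely, then $\mathfrak S(f)\le\sqrt{\tau Mb}$.*

The last inequality is an equality in the example of Remark 4.2. Dividing it by $M$ and substituting in (3) gives the following.

**Corollary 4.4.** *Suppose $|f(x)|\le b$ almost surely, with $b>0$. Then $\varrho_F\le\sqrt{\tau b/M}$, and with probability at least $1-\epsilon$,*
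$$r_f(x)\ge\frac{\varrho_F}{\tau}\sqrt{\frac{\epsilon|f(x)|}{b}}.$$

Thus, for a fixed range of logits, layers with large norms must collaborate. Conversely, a high Frobenius co-correlation certifies a large robust radius.

### 4.2 The First-Order Term of the Adversarial Risk

Let $\mathfrak S_1=\mathbb E\|\nabla_x\ell(yf(x))\|$, which is at most the Dirichlet energy of the loss. Let $R^{grad}(f,r)$ be the expected loss after one step of length $r$ along this gradient, with no step where the gradient vanishes.

**Theorem 4.5 (Local Linearity).** *With probability at least $1-\epsilon$,*
$$|f(x+\delta)-f(x)-\nabla f(x)\cdot\delta|\le\frac{\tau M}{2\epsilon}\|\delta\|^2\qquad\text{for all }\delta\in\mathbb R^d.\tag{6}$$
*Moreover, for every $r>0$,*
$$R(f)+r\mathfrak S_1-2.1\,\tau Mr^2\le R^{grad}(f,r)\le R^{rob}(f,r)\le R(f)+r\mathfrak S_1+2.1\,\tau Mr^2.\tag{7}$$

This supplies a remainder for Theorem 4.1 of [29] and adds a matching lower bound. At radii $r\ll\mathfrak S_1/(\tau M)$, one gradient step is a nearly optimal attack, whatever the depth. Theorems 4.3 and 4.5 are proved in Appendix B.

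## 5 On Dynamics of the Robustness Guarantee

### 5.1 Dynamics at Any Depth

**Assumption 5.1.** The activation is ReLU and the depth $L\ge2$ is fixed. Only the first layer has a bias, which is treated as a column of $W_1$ and counted in $M$. Almost surely, $\|(x,1)\|\le B$.

For an i.i.d. sample of size $n$, write
$$\bar\gamma(f)=\frac{\min_iy_if(x_i)}{M},\qquad\mathcal L=\sum_{i=1}^n\ell(y_if(x_i)).$$
For a confidence parameter $\beta\in(0,1)$ and $0<\gamma\le B$, put
$$\eta_n(\gamma)=\frac{16B\sqrt L}{\gamma\sqrt n}+\sqrt{\frac{\log(4B/(\beta\gamma))}{2n}}.$$
Gradient flow means a locally absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. Any of the layers may be frozen, as the output layer is in [29].

**Theorem 5.2 (Robustness from Standard Training).** *Under Assumptions 3.1 and 5.1, the following hold with probability at least $1-\beta$ over the sample.*

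*(a) For every $\gamma>0$, every network with $\bar\gamma(f)\ge\gamma$ and every $r>0$,*
$$\mathrm{Err}(f,r)\le\eta_n(\gamma)+\frac{4\tau r^2}{\gamma}.\tag{8}$$

*(b) Suppose gradient flow reaches $\mathcal L(t_0)<\log2$. Then (8) holds at all times $t\ge t_0$ with $\gamma=\tilde\gamma(t):=\ell^{-1}(\mathcal L(t))/M(t)$, and its right-hand side is nonincreasing in $t$.*

The proof is in Appendix C. The monotonicity of $\tilde\gamma$ is due to Lyu and Li [15], and $\eta_n$ is the usual margin bound for the clean error. The new conclusion is that the same sample size gives robustness at radius of order $\sqrt{\gamma/\tau}$.

**Corollary 5.3.** *Suppose in addition that $w\cdot x\in S_y$ almost surely, where $\|w\|=1$ and $S_+,S_-\subset[0,1]$ are nonempty closed sets at distance at least $\Delta>0$. Then the maximum margin over all widths is at least*
$$\gamma_\Delta:=2^{-L/2}\Delta^2/5.$$
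*On the event of Theorem 5.2, for every $\kappa\in(0,1]$, every network with $\bar\gamma(f)\ge\kappa\gamma_\Delta$ satisfies*
$$\mathrm{Err}(f,r)\le\eta_n(\kappa\gamma_\Delta)+\frac{20\cdot2^{L/2}\,\tau}{\kappa}\Big(\frac r\Delta\Big)^2.$$

The guaranteed radius is proportional to the gap $\Delta$, however often the label alternates. The Lipschitz argument gives only order $\Delta^2$.

### 5.2 The Impact of Width and Initialization

A wide random matrix has a large Frobenius norm. It need not be counted in $M$ if its operator norm is small. Under Assumptions 3.1 and 5.1, decompose $W_l=W_l^0+W_l'$ in any way, and set
$$M'=\prod_l\|W_l'\|_F,\qquad\zeta=(B+r)\Big(\prod_l\big(\|W_l^0\|_{op}+\|W_l'\|_F\big)-M'\Big).$$
Assume $M'>0$, and let $\hat f$ be the network with weights $W'_l$. Induction over the layers gives $|f-\hat f|\le\zeta$ within distance $r$ of the support. Applying (5) to $\hat f-\zeta$ and $\hat f+\zeta$ yields
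$$P\big(|f(x)|>\gamma+2\zeta,\ r_f(x)\le r\big)\le2\tau M'r^2/\gamma.$$

The initialization $N(0,m^{-1-2q})$ of [29], at width $m\ge d$, has operator norm $O(m^{-q})$ with high probability. For $q>0$ and bounded $\|W'_l\|_F$, we get $\zeta\to0$ as $m\to\infty$. Only the displacements of the trained layers and the norms of the frozen layers then enter the law.

## 6 Examples

In place of experiments, we give two constructions that mark the limits of the theory. Both are proved in Appendix D.

### 6.1 The Implicit Bias Gives No More than the Square Root

**Theorem 6.1.** *There is an absolute constant $d_0$ with the following property. For all integers $k\ge1$ and $d\ge d_0$, there is a distribution with inputs in $\mathbb R^{d+1}$ that satisfies the hypotheses of Corollary 5.3 with $\tau=100$, $B=\sqrt d+3$ and $\Delta=1/(4k)$, and for which the following hold at every depth $L\ge2$.*

*(a) Some network has $\mathrm{Err}(f,1/2)=0$.*

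*(b) On the event of Theorem 5.2, every network with $\bar\gamma(f)\ge\gamma>0$ has*
$$\mathrm{Err}(f,2\Delta)\ge1-\eta_n(\gamma)-\frac{256}{\gamma^2d}.$$

*(c) For every sample and all hidden widths at least $8k+1$, there is a nonempty open set of initializations from which gradient flow keeps $\bar\gamma\ge\gamma_\Delta/2$ at all times.*

Fix $L$, $\kappa$ and $k$, and take $d$ and then $n$ large. By Corollary 5.3 and part (b), every network within a factor $\kappa$ of the maximum margin has robust radius $\Theta(\Delta)=\Theta(\sqrt{\gamma_\Delta})$ on most inputs, with constants independent of $k$. This radius tends to zero as $k$ grows, although radius $1/2$ remains attainable.

### 6.2 The Frobenius Norm Is the Threshold

Let $M_\alpha$ be the product of the Schatten-$\alpha$ norms of the layers. Thus $M_2=M$, and $M_\infty$ is the product of the operator norms.

**Proposition 6.2.** *Let $x\sim N(0,I_k)$ with $k$ sufficiently large. There is a depth-three ReLU network with $M_\alpha=6\sqrt2\,k^{1+2/\alpha}$ for all $\alpha\in[1,\infty]$ such that, with probability at least $1/5$, we have $f(x)=1$ and $r_f(x)\le2/k$.*

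For $\alpha>2$ we have $2/k=o(M_\alpha^{-1/2})$, so (3) fails for $M_\alpha$ with any constant. For $\alpha=\infty$ the Lipschitz bound is tight within a factor of 17 on this event.

## 7 Conclusion and Limitation

On diffuse data, the sensitivity of a network at typical inputs is governed by the square root of the product of its Frobenius norms. This holds at any depth and width. It turns the margin sought by gradient descent into a robust radius of order $\sqrt{\gamma/\tau}$, and this order cannot be improved for maximum-margin networks.

**Limitation.** Some assumption on $P_x$ is necessary, since the Lipschitz bound is attained on a distribution with two atoms. Data lying exactly on a lower-dimensional manifold is not diffuse. For layers of high rank, $M$ can be so large that the operator-norm bound is the better one. Theorem 5.2(b) assumes that training fits the sample, and it proves monotonicity of the guarantee rather than of the error itself. We do not determine the margin reached from a random initialization.

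## A The Proof of Theorem 4.1

We use seminorms given by finite sums $N(\delta)=\sum_jc_j|w_j\cdot\delta|$ with $c_j\ge0$. The *mass* of such a sum is $\sum_jc_j\|w_j\|$.

A function $V$ is *$N$-Lipschitz* if $|V(x)-V(x')|\le N(x-x')$ for all $x,x'$. The class of convex $N$-Lipschitz functions is closed under averages and under finite-valued suprema. A function is *$N$-split* if it equals $u-v$ with $u$ and $v$ convex and $(N/2)$-Lipschitz.

**Lemma A.1 (Splitting a Network).** *The $i$-th pre-activation and the $i$-th activation of layer $l$ are $N_{l,i}$-split, where*
$$N_{l,i}(\delta)=\big(|W_l|\cdots|W_2|\,|W_1\delta|\big)_i$$
*and absolute values are entrywise. In particular, $f$ is $N$-split for a seminorm $N$ of mass at most $M$.*

*Proof.* The first claim follows by induction from three rules.

(i) An affine function $h(x)=w\cdot x+b$ is split for the seminorm $|w\cdot\delta|$. Take $u=h/2$ and $v=-h/2$.

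(ii) If each $h_j=u_j-v_j$ is $N_j$-split, then $\sum_ja_jh_j+b$ is $\sum_j|a_j|N_j$-split. Exchange $u_j$ and $v_j$ when $a_j<0$, and add with weights $|a_j|$.

(iii) If $h=u-v$ is $N$-split, so is $\sigma(h)$. First let $\psi$ be convex, nondecreasing and 1-Lipschitz. It is the supremum of a family of lines $t\mapsto at+c$ with $a\in[0,1]$. Hence
$$\psi(h)+v=\sup_{(a,c)}\big(au+(1-a)v+c\big)$$
is convex and $(N/2)$-Lipschitz, so $\psi(h)$ is $N$-split. For concave $\psi$, apply this to $t\mapsto-\psi(-t)$ and use (ii). Compositions follow.

Finally, let $c=|W_L|\cdots|W_2|$ and let $w_j$ be the rows of $W_1$. The mass of $N$ is $\sum_jc_j\|w_j\|\le\|c\|\,\|W_1\|_F\le M$. ∎

For a convex function $V$ and $\lambda>0$, let $G_\lambda(V)$ be the set of points $x$ at which $V$ is differentiable and
$$V(x+\delta)\le V(x)+\nabla V(x)\cdot\delta+\tfrac\lambda2\|\delta\|^2\qquad\text{for all }\delta.\tag{9}$$

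**Lemma A.2 (Contact Set).** *Let $V$ be convex and $N$-Lipschitz, where $N$ has mass at most $\mu$. Then $P(x\notin G_\lambda(V))\le\tau\mu/\lambda$.*

*Proof.* Write $G=G_\lambda(V)$. Suppose (9) holds at $x$ with some vector $z$ in place of $\nabla V(x)$. Every subgradient $z'$ at $x$ then satisfies $(z'-z)\cdot\delta\le\frac\lambda2\|\delta\|^2$ for all $\delta$, so $z'=z$. Thus $x\in G$ and $\nabla V(x)=z$. Since the gradients are bounded, it also follows that $G$ is closed.

*Step 1: a map into $G$.* Define
$$U(x)=\max_\xi\Big\{V(x+\xi)-\tfrac\lambda2\|\xi\|^2\Big\}.$$
The maximum exists because $V$ is Lipschitz. The function $U$ is convex and $N$-Lipschitz. If $\xi$ is a maximizer, comparison with $\xi+\delta$ gives
$$V(x+\xi+\delta)\le V(x+\xi)+\lambda\xi\cdot\delta+\tfrac\lambda2\|\delta\|^2.$$
Therefore $x+\xi\in G$ and $\nabla V(x+\xi)=\lambda\xi$. By convexity of $V$, every $x'$ satisfies
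$$U(x')\ge V(x'+\xi)-\tfrac\lambda2\|\xi\|^2\ge U(x)+\lambda\xi\cdot(x'-x).$$
Let $\Omega$ be the Borel set, of full Lebesgue measure, on which $U$ is differentiable. On $\Omega$ the last display forces $\lambda\xi=\nabla U(x)$. Define
$$T_t(x)=x+\frac t\lambda\nabla U(x)\qquad(x\in\Omega,\ 0\le t\le1).$$
We have shown that $T_1(\Omega)\subset G$.

*Step 2: the maps expand volume.* The gradient of a convex function is monotone, so $\|T_t(x)-T_t(x')\|\ge\|x-x'\|$. For a Borel set $A$, the set $T_t^{-1}(A)$ is therefore a 1-Lipschitz image of a subset of $A$, and its volume is at most that of $A$. Consequently,
$$\int_\Omega h(T_t(x))\,dx\le\int h(x)\,dx\qquad\text{for all Borel }h\ge0.\tag{10}$$

*Step 3: little mass is lost.* Suppose first that $p$ is smooth. By (1) and Fatou's lemma, $\int|w\cdot\nabla p|\le\tau\|w\|$ for all $w$. Hence
$$\int N(\nabla p)\le\tau\mu.\tag{11}$$
Applying (10) to $h=p\mathbf 1_G$ gives $\int_\Omega p\circ T_1\le\int_Gp$. Also, $|\nabla U(x)\cdot z|\le N(z)$ for every $z$. Using (10) once more,
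$$\begin{aligned}\int_{G^c}p&\le\int_\Omega\big(p(x)-p(T_1(x))\big)\,dx\\&=-\frac1\lambda\int_\Omega\int_0^1\nabla p(T_t(x))\cdot\nabla U(x)\,dt\,dx\\&\le\frac1\lambda\int_0^1\int_\Omega N\big(\nabla p(T_t(x))\big)\,dx\,dt\ \le\ \frac{\tau\mu}\lambda.\end{aligned}$$
Mollification preserves (1) and converges in $L^1$, so the bound on $\int_{G^c}p$ holds for general $p$. Finally, $P_x(G^c)\le\int_{G^c}p$. ∎

**Lemma A.3 (From Contact to Robustness).** *Let $u,v$ be convex, let $x\in G_\lambda(\max(u,v))$, and suppose $\gamma:=u(x)-v(x)>0$. Then*
$$(u-v)(x+\delta)\ge\gamma-\sqrt{2\lambda\gamma}\,\|\delta\|\qquad\text{whenever }\|\delta\|\le\sqrt{\gamma/(2\lambda)}.$$

*Proof.* Near $x$ we have $\max(u,v)=u$, so $u$ is differentiable at $x$. Put
$$g(\delta)=v(x+\delta)-u(x)-\nabla u(x)\cdot\delta.$$
The function $g$ is convex and $g(0)=-\gamma$. By (9), $g(\delta)\le\frac\lambda2\|\delta\|^2$ for all $\delta$. By convexity of $u$, $(u-v)(x+\delta)\ge-g(\delta)$. For $0<t\le1$,
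$$g(\delta)\le(1-t)g(0)+t\,g(\delta/t)\le-\gamma+t\gamma+\frac{\lambda\|\delta\|^2}{2t}.$$
For $\delta\ne0$ in the stated range, choose $t=\|\delta\|\sqrt{\lambda/(2\gamma)}\le1/2$. ∎

*Proof of Theorem 4.1.* Write $f=u-v$ as in Lemma A.1. Then $V=\max(u,v)$ is convex and Lipschitz for a seminorm of mass at most $M/2$. Take $\lambda=\tau M/(2\epsilon)$. By Lemma A.2, $x\in G_\lambda(V)$ with probability at least $1-\epsilon$.

For such $x$ with $f(x)\neq0$, Lemma A.3 gives (4), after exchanging $u$ and $v$ if $f(x)<0$. The right-hand side of (4) is positive for $\|\delta\|<r_\epsilon(x)$, which proves (3). If $f(x)=0$, then (3) is trivial.

Now suppose there are several outputs $f_k$. Split the last hidden units as $u_j-v_j$, and let $m_j=\max_k|(W_L)_{kj}|$. Add the common function $\sum_jm_j(u_j+v_j)$ to every logit, obtaining
$$F_k=\sum_j\Big[\big(m_j+(W_L)_{kj}\big)u_j+\big(m_j-(W_L)_{kj}\big)v_j\Big]+(b_L)_k.$$
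Each $F_k$ is convex and Lipschitz for $\sum_jm_jN_{L-1,j}$. This seminorm has mass at most $M$, since $\sum_jm_j^2\le\|W_L\|_F^2$.

Apply Lemma A.2 to $\max_kF_k$ with $\lambda=\tau M/\epsilon$. At a contact point with a unique top class $k^*$, apply Lemma A.3 to $u=F_{k^*}$ and $v=\max_{k\ne k^*}F_k$. This gives (3) with $2M$ in place of $M$. ∎

## B The Proofs of Theorems 4.3 and 4.5

*Proof of Theorem 4.3.* Since $f$ is Lipschitz and $P_x$ has a density, $f$ is almost surely differentiable at $x$. At a point of differentiability where $f(x)\ne0$ and (4) holds, letting $\delta\to0$ gives $\|\nabla f(x)\|^2\le\tau M|f(x)|/\epsilon$.

For each $t\in\mathbb R$, the network $f-t$ has the same $M$. With $a(x)=\|\nabla f(x)\|^2/(\tau M)$, we obtain
$$P\big(0<|f(x)-t|<\epsilon\,a(x)\big)\le\epsilon.$$
Multiply by $\chi'(t)^2/\epsilon$ and integrate in $t$. By Tonelli's theorem,
$$\mathbb E\bigg[\frac1\epsilon\int_{f(x)-\epsilon a(x)}^{f(x)+\epsilon a(x)}\chi'(t)^2\,dt\bigg]\le\int\chi'(t)^2\,dt.$$
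As $\epsilon\to0$, the expression in brackets tends to $2a(x)\chi'(f(x))^2$. Fatou's lemma gives the first claim.

For the second, use $\int(\mathrm{sig}')^2=\int_0^1s(1-s)\,ds=1/6$. For the third, take $\chi'=1$ on $[-b,b]$ with $\int\chi'^2$ arbitrarily close to $2b$. ∎

Where a convex function $V$ is differentiable, write
$$D_V(x,\delta)=V(x+\delta)-V(x)-\nabla V(x)\cdot\delta\ge0.$$

**Lemma B.1.** *Under the hypotheses of Lemma A.2,*
$$\mathbb E\sup_{\|\delta\|\le r}D_V(x,\delta)\le\sqrt{\pi e/2}\;\tau\mu r^2.$$

*Proof.* The function $D_V(x,\cdot)$ is convex, nonnegative and zero at the origin. Its maximum on the ball is attained at some $\delta$ with $\|\delta\|=r$. Let $g\sim N(0,I_d)$, and let $Z=g\cdot\delta/r\sim N(0,1)$. Jensen's inequality, conditionally on $Z$, gives
$$\mathbb E_gD_V(x,rg)\ge\mathbb E_Z D_V(x,Z\delta)\ge\mathbb E[Z\mathbf 1_{Z\ge1}]\,D_V(x,\delta)=\frac{D_V(x,\delta)}{\sqrt{2\pi e}}.$$

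For $t>0$, put $V_t(x)=\mathbb E_gV(x+\sqrt t\,g)$. This function is smooth, convex and $N$-Lipschitz, with bounded second derivatives. The heat equation gives
$$\mathbb E_gD_V(x,rg)=V_{r^2}(x)-V(x)=\frac12\int_0^{r^2}\operatorname{tr}\nabla^2V_t(x)\,dt.$$
For smooth $p$, integration by parts and (11) give
$$\int p\operatorname{tr}\nabla^2V_t=-\int\nabla p\cdot\nabla V_t\le\tau\mu.$$
Thus $\int p\,(V_{r^2}-V)\le\tau\mu r^2/2$. The function $V_{r^2}-V$ is bounded and nonnegative, so this bound passes to general $p$ by mollification, and then to $P_x$. ∎

*Proof of Theorem 4.5.* Write $f=u-v$, and apply Lemma A.2 to $u$ and to $v$ with $\lambda=\tau M/\epsilon$. Each application fails with probability at most $\epsilon/2$. Otherwise, $D_u$ and $D_v$ both lie in $[0,\frac\lambda2\|\delta\|^2]$ for all $\delta$. Their difference is the remainder in (6).

For each label $y$, rules (ii) and (iii) give a splitting $F_y:=\ell(yf)=u_y-v_y$ with the same seminorm as $f$. Here we use that $t\mapsto\ell(-t)$ is convex, nondecreasing and 1-Lipschitz. Let $\delta^*$ be the gradient step. For almost every $x$,
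$$\sup_{\|\delta\|\le r}F_y(x+\delta)\le F_y(x)+r\|\nabla F_y(x)\|+\sup_{\|\delta\|\le r}D_{u_y}(x,\delta),$$
$$F_y(x+\delta^*)\ge F_y(x)+r\|\nabla F_y(x)\|-\sup_{\|\delta\|\le r}D_{v_y}(x,\delta).$$
Bound each remainder by its sum over both labels, and apply Lemma B.1 with $\mu=M/2$. Since $\sqrt{\pi e/2}<2.1$, this proves (7). ∎

## C The Proofs of Theorem 5.2 and Corollary 5.3

We use three published facts.

1. Depth-$L$ bias-free ReLU networks with all $\|W_l\|_F\le1$, on inputs of norm at most $B$, have Rademacher complexity at most $B(\sqrt{2L\log2}+1)/\sqrt n$, for arbitrary widths [11, Theorem 1]. For $L\ge2$ this is at most $2B\sqrt{L/n}$.
2. Let $\phi:\mathbb R\to[0,1]$ be $K$-Lipschitz, and consider a class of Rademacher complexity $\mathfrak R$. With probability at least $1-\beta$, simultaneously for all $f$ in the class, $\mathbb E\phi(yf(x))$ exceeds its empirical mean by at most $2K\mathfrak R+\sqrt{\log(1/\beta)/(2n)}$ [18, Theorem 3.3 and Lemma 5.7].
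3. Along gradient flow for a ReLU network with logistic loss, $\dot{\mathcal L}=-\|\dot\theta\|^2$ at almost every time [6, 15].

*Proof of Theorem 5.2(a).* By homogeneity, $f/M$ belongs to the class in Fact 1, with inputs $(x,1)$. For $j\ge1$, let $\rho_j=2^{-j}B$. Apply Fact 2, with failure probability $2^{-j}\beta$, to the ramp that equals 1 below $\rho_j$ and 0 above $2\rho_j$. All these bounds hold together with probability at least $1-\beta$.

If $\bar\gamma(f)\ge\gamma$, then $\gamma\le B$. Choose $j\ge1$ with $2\rho_j\le\gamma<4\rho_j$. The empirical ramp loss of $f/M$ is zero, so
$$P\big(yf(x)\le\gamma M/4\big)\le\eta_n(\gamma).\tag{12}$$
Any other point counted by $\mathrm{Err}(f,r)$ has $|f(x)|>\gamma M/4$ and $r_f(x)\le r$. Counting the bias only increases $M$, so (5) bounds the probability of such points by $4\tau r^2/\gamma$. ∎

*Proof of Theorem 5.2(b).* We recall the argument of [15], allowing frozen layers. Put $q_i=y_if(x_i)$ and $\tilde q=\ell^{-1}(\mathcal L)$. For $t\ge t_0$ we have $\mathcal L<\log2$, so $0<\tilde q\le\min_iq_i$. In particular, $0<\tilde\gamma\le\bar\gamma$.

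The ratio $\ell(q)/|\ell'(q)|$ equals $(1+s)\log(1+s)/s$ with $s=e^{-q}$, and this increases with $s$. Hence $q|\ell'(q)|/\ell(q)$ increases on $q>0$, and
$$\nu:=\sum_iq_i|\ell'(q_i)|\ge\frac{\tilde q\,|\ell'(\tilde q)|}{\ell(\tilde q)}\sum_i\ell(q_i)=\tilde q\,|\ell'(\tilde q)|.$$

For each trained layer, homogeneity gives $\langle W_l,\nabla_{W_l}\mathcal L\rangle=-\nu$ wherever $\mathcal L$ is differentiable. This identity passes to limits and convex combinations, and hence to Clarke subgradients. Thus $\langle W_l,\dot W_l\rangle=\nu$ and $\|\dot W_l\|_F\ge\nu/\|W_l\|_F$. By Fact 3, with sums over the trained layers,
$$\frac d{dt}\log\tilde q=\frac{\sum_l\|\dot W_l\|_F^2}{\tilde q\,|\ell'(\tilde q)|}\ge\sum_l\frac{\nu}{\|W_l\|_F^2}=\frac d{dt}\log M.$$
So $\tilde\gamma$ is nondecreasing. The right-hand side of (8) decreases in $\gamma$, which completes the proof. ∎

*Proof of Corollary 5.3.* Moving along $S_+\cup S_-$, the label changes at most $1/\Delta$ times, each time across a gap of length at least $\Delta$. Place a linear ramp of width $\Delta$ in each such gap. This gives a function
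$$h(s)=\pm\mathrm{ReLU}(1)+\sum_{i}\pm\frac2\Delta\,\mathrm{ReLU}(s-s_i)$$
that equals $\pm1$ on $S_\pm$, with at most $2/\Delta$ knots $s_i\in[0,1]$.

As a two-layer network with output weights $a$, the function $h(w\cdot x)$ has $\|W_1\|_F^2\le5/\Delta$ and $\|a\|^2\le9/\Delta^3$. For $L\ge3$, let $W_2$ have rows $a$ and $-a$, let $W_3,\dots,W_{L-1}$ be $2\times2$ identities, and let $W_L=(1,-1)$. This computes the same function. In all cases,
$$M\le\sqrt{45}\cdot2^{(L-1)/2}\Delta^{-2}\le1/\gamma_\Delta.$$
The error bound is (8) with $\gamma=\kappa\gamma_\Delta$. ∎

## D The Proofs of Theorem 6.1 and Proposition 6.2

*Proof of Theorem 6.1.* Let
$$S_+=\bigcup_{j=0}^{k-1}[4j\Delta,(4j+1)\Delta],\qquad S_-=S_++2\Delta.$$
Draw $y$ uniformly. Given $y$, draw $s$ uniformly from $S_y$. Independently, draw $z\sim N(0,I_d)$ conditioned on $1\le y(\|z\|-\sqrt d)\le2$. Put $x=(s,z)$. Then $\|(x,1)\|\le\sqrt d+3$.

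For a standard Gaussian vector $g$, the variable $\|g\|-\sqrt d$ converges in law to $N(0,1/2)$. Both conditioning events have limiting probability above $0.07$, and hence probability at least $1/20$ for $d\ge d_0$. The sets $S_\pm$ are disjoint and have length $1/4$ each. So the density of $x$ is at most
$$p(s,z)=40\cdot\mathbf 1_{[0,1]}(s)\,\varphi_d(z),$$
where $\varphi_d$ is the standard Gaussian density. For this $p$, the left-hand side of (1) is at most $40(2|\delta_s|+\|\delta_z\|)\le100\|\delta\|$.

(a) We have $\|z\|=\sqrt{2\pi}\,\mathbb E_g\mathrm{ReLU}(g\cdot z)$. Discretizing the expectation gives a finite two-layer network within $1/4$ of $\|z\|-\sqrt d$ on $\|z\|\le\sqrt d+3$. It satisfies $yf(x+\delta)\ge1/4$ whenever $\|\delta\|\le1/2$. Extend it to depth $L$ as in the proof of Corollary 5.3.

(b) Rescale so that every $\|W_l\|_F=1$. Write $z=\rho\omega$, where $\omega$ is uniform on the unit sphere and independent of $(y,s,\rho)$. Given $y$, draw $\rho'$ independently from the radial law of class $-y$. Set
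$$x^{adv}=(s+2y\Delta,\ \rho\omega),\qquad x'=(s+2y\Delta,\ \rho'\omega).$$
Then $\|x^{adv}-x\|=2\Delta$, and $(x',-y)$ has law $P$. By (12), $yf(x')<-\gamma/4$ with probability at least $1-\eta_n(\gamma)$.

Let $W_1^z$ be the block of $W_1$ that acts on $z$. Since $|\rho-\rho'|\le4$,
$$|f(x^{adv})-f(x')|\le4\|W_1^z\omega\|,\qquad\mathbb E\|W_1^z\omega\|^2\le1/d.$$
By Markov's inequality, this difference exceeds $\gamma/4$ with probability at most $256/(\gamma^2d)$. Outside the two exceptional events, $yf(x^{adv})<0$.

(c) Pad the network from the proof of Corollary 5.3 with zero units, and multiply its last layer by $c$. Then $\mathcal L=n\ell(c)$, and $\ell^{-1}(n\ell(c))/c\to1$ as $c\to\infty$. Hence the open set $\{\mathcal L<\log2,\ \tilde\gamma>\gamma_\Delta/2\}$ is nonempty. The monotonicity of $\tilde\gamma$ holds for every sample, so gradient flow never leaves this set. ∎

*Proof of Proposition 6.2.* Define the tent function
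$$t(s)=\mathrm{ReLU}(s+1/k)-2\,\mathrm{ReLU}(s)+\mathrm{ReLU}(s-1/k)=\max(1/k-|s|,0),$$
and let
$$f(x)=1-\frac{2k}{2^k}\sum_{e\in\{\pm1\}^k}\mathrm{ReLU}\Big(\sum_je_j\,t(x_j)\Big).$$
Let $E$ be the $2^k\times k$ matrix of all sign vectors, so that $E^TE=2^kI$. The weight matrices are
$$W_1=I_k\otimes(1,1,1)^T,\qquad W_2=2^{-k/2}E\big(I_k\otimes(1,-2,1)\big),\qquad W_3=-2k\,2^{-k/2}\mathbf 1^T.$$
Their nonzero singular values are, respectively, $\sqrt3$ with multiplicity $k$, $\sqrt6$ with multiplicity $k$, and $2k$. This gives the stated value of $M_\alpha$.

Consider the event $1/k\le\min_j|x_j|\le2/k$. Its probability tends to $e^{-a}-e^{-2a}>0.24$, where $a=\sqrt{2/\pi}$. On this event all tents vanish, so $f(x)=1$. Setting the coordinate of smallest magnitude to zero moves $x$ by at most $2/k$. It makes exactly one tent equal to $1/k$, and the output becomes $0$. ∎
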